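# Dividing Bandwidth among $K$ Optical Circuit Switching Cores: The Optimal Asymptotic Regret Tends to $4/3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Work on coflow scheduling in multi-core optical circuit switching (OCS) networks takes the core rates as given. This paper asks how an aggregate port rate $R$ should be divided among $K$ cores before the workload is known. We use the *not-all-stop* model with a common positive reconfiguration delay. The *regret* of a division is the worst ratio of its optimal total weighted coflow completion time (CCT) to that of a division tailored to the workload. The *asymptotic regret* disregards an additive delay per coflow that depends on the workload only through its largest flow size.

When $4$ divides $K$, giving one quarter of the cores three quarters of the bandwidth yields asymptotic regret $4/3$. No division achieves less than $4/3-4/(9K)$, and for large $K$ every near-optimal division is close to this one. Equal rates have asymptotic regret exactly $2-1/K$. With bandwidth $(1+\varepsilon)R$, asymptotic regret at most one is attained with $(\frac12+o(1))K\ln(1/\varepsilon)$ cores and no fewer, as $K\to\infty$ and $\varepsilon\to0$. Without the additive delay the answer changes. For a single splittable coflow and at least $K$ ports per side, the optimal regret tends to $2$, and equal rates attain this limit.

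## I. Introduction

A communication stage of a distributed job is commonly modeled as a *coflow* [2], a set of flows that completes when its last member does. A multi-core OCS network serves these flows through several optical fabrics in parallel. Every circuit pays a reconfiguration delay $\delta$ and then transmits at the rate of its core. Each port therefore has two scarce resources: the number $K$ of circuits it can hold at once, and its aggregate rate $R$.

Wang, Shen, Tian, and Tao [1] gave a $(32K+2)$-approximation for total weighted CCT in this model. Their linear programming (LP) relaxation sees the core rates only through $K$ and $R$. Their experiments fix $R$ and try both equal and linearly increasing rates. These features raise a question that, to our knowledge, has not been studied: *given $K$ and $R$, which rate vector should be built?*

Equal rates are the obvious choice, and they maximize long-run throughput when all flows have the same size. However, a very small flow holds a core for time about $\delta$ whatever the rate of that core, and the bandwidth is wasted meanwhile. A mixture of very small and very large flows thus prefers $K-1$ nearly stationary cores and one core of rate almost $R$. That network in turn serves medium flows poorly. A fixed design must compromise among these workloads, and it must do so at all ports simultaneously.

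We measure the compromise by regret, defined in Section III. The contributions are as follows.

- **A two-rate design.** When $4\mid K$, take $K/4$ cores of rate $3R/K$ and $3K/4$ cores of rate $R/(3K)$. This network has asymptotic regret $4/3$, for arbitrary weights and release times. For other $K\ge4$, a similar design achieves $4/3+O(1/K)$. The bound holds coflow by coflow and needs no flow splitting. It holds even against a network that chooses a new rate for every circuit.

- **Optimality.** Every division has asymptotic regret at least $4/3-4/(9K)$. When $4\mid K$, this lower bound increases quadratically with the distance from the two-rate design. Equal rates have asymptotic regret exactly $2-1/K$.

- **The cost of removing the regret.** With bandwidth $(1+\varepsilon)R$, the fewest cores giving asymptotic regret at most one is $(\frac12+o(1))K\ln(1/\varepsilon)$, as $K\to\infty$ and $\varepsilon\to0$. Geometrically spaced rates attain this. Equal rates need at least $(K-1)(1+1/\varepsilon)$ cores.

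- **Regret with no additive delay.** With flow splitting as permitted in [1], equal rates have regret at most $2$ for one coflow and at most $1+e$ in general. With at least $K$ ports per side, every division has regret at least $2-O(1/\log K)$, already for one coflow.

These results compare the best schedules of different networks. They are not approximation algorithms for a given network.

Section II discusses earlier work, and Section III defines the problem. Section IV gives the designs and proves their guarantees. Section V works through a four-core example, and Section VI concludes.

## II. Related Work

Table I separates scheduling on a given network from choosing the network.

**Table I. Comparison with related work**

| Work | Subject | Benchmark |
|---|---|---|
| [1], [3]–[6] | Schedules for given cores | Optimum on the same network |
| Godfrey and Karp [7] | Effect of unequal capacities | A more equal system |
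| Griner et al. [8] | Mix of switch types for known traffic | Networks of one switch type |
| This paper | Core rates for unknown traffic | Best rates and schedule in hindsight |

### A. Coflow Scheduling in Multi-Core Networks

Weaver [5] schedules a coflow on heterogeneous packet-switched cores, and Spectra [6] schedules a demand matrix on parallel optical switches of equal rate. For heterogeneous not-all-stop OCS cores, Wang et al. [3] gave a workload-dependent guarantee, which [1] replaced by $32K+2$. Chen [4] subsequently obtained a ratio of at most $64$ against the best non-splitting schedule on the same network.

The LP of [1] is the same for all rate vectors with given $K$ and $R$. The analysis there consequently bounds the regret of every division by $32K+2$. We know of no better earlier bound for any division. The relaxation of [4] depends on the individual rates and does not compare networks.

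### B. Choosing Capacities in Parallel Systems

The closest question is the *price of heterogeneity* of Godfrey and Karp [7]. They bound how much a cost can grow when a fixed total capacity is distributed more unequally. We instead seek one distribution that competes with all others, and find that a specific amount of inequality is needed.

Griner et al. [8] choose the numbers of static, rotor, and demand-aware switches from a known flow size distribution. Hill and Marty [9] study the benefit of asymmetric processors under an area budget. Speed-robust scheduling [10] has the opposite uncertainty to ours: the jobs are known and the speeds are not.

### C. Tools Used in the Analysis

We use the assignment rounding theorem of Lenstra, Shmoys, and Tardos [11], [12]. Grouping traffic into equal slots and then coloring edges is standard in switch scheduling; see Towles and Dally [13]. The bounds without additive delay use Walker's alias method [14] and randomly shifted geometric intervals [15].

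## III. System Model and Problem Formulation

### A. Network Architecture

The scheduling model is that of [1]. There are $N$ ingress ports and $N$ egress ports, each attached to every core. A network is described by a vector $\mathbf r=(r_k)$ of positive per-port core rates, with extreme entries $r_{\min}$ and $r_{\max}$.

A circuit carrying $d$ units of data on core $k$ occupies its two ports on that core for an uninterrupted interval of length $\delta+d/r_k$, where $\delta>0$. Circuits that share a port on the same core cannot overlap in time.

### B. Traffic Abstraction

A workload $\mathcal C$ is a finite set of coflows. Coflow $C_m$ has weight $w_m>0$, release time $a_m\ge0$, and a nonempty set of flows, at most one per ingress–egress pair. Flow $f$ has size $d_f>0$, and $d_{\max}$ denotes the largest size.

A flow may be split into at most one subflow per core. Each subflow uses its own circuit, which starts no earlier than the release time. The CCT $T_m$ is the time at which the last circuit of $C_m$ ends. We write $\mathrm{OPT}(\mathbf r,\mathcal C)$ for the optimal value of $\sum_m w_mT_m$.

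### C. Problem Definition

Fix $N$, $\delta$, $K\ge2$, and $R$. Let $\mathcal S$ be the set of positive rate vectors with $K$ entries summing to $R$. The **regret** of a network $\mathbf r$ is

$$
\operatorname{reg}(\mathbf r)=\sup_{\mathcal C}\ \sup_{\mathbf s\in\mathcal S}\frac{\mathrm{OPT}(\mathbf r,\mathcal C)}{\mathrm{OPT}(\mathbf s,\mathcal C)}.
$$

Restricting $\mathcal C$ to a single coflow defines $\operatorname{reg}_1(\mathbf r)$.

The **asymptotic regret** $\operatorname{reg}_\infty(\mathbf r)$ is the infimum of the numbers $c$ with the following property. For every size bound $\bar d$ there is a constant $B$ such that

$$
\mathrm{OPT}(\mathbf r,\mathcal C)\le c\,\mathrm{OPT}(\mathbf s,\mathcal C)+B\sum_m w_m \tag{1}
$$

for all $\mathbf s\in\mathcal S$ and all $\mathcal C$ with $d_{\max}\le\bar d$. The constant $B$ may depend on $c$, $\bar d$, and the hardware, but not on the number of coflows. Thus $\operatorname{reg}_\infty$ measures the loss under sustained load. We call $\mathbf s$ the *reference network*. All three definitions also apply when $\mathbf r\notin\mathcal S$.

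Our main upper bound allows a stronger reference. An **elastic schedule** cuts each flow into finitely many circuits. Circuit $g$ has a size $d(g)>0$ and its own rate $s(g)>0$. It is active during an interval $I(g)$ of length $\delta+d(g)/s(g)$ that respects the release time. At every port and time, at most $K$ circuits are active, and their rates sum to at most $R$. Every schedule on a network in $\mathcal S$ is elastic.

### D. Normalization

Theorems are stated in the original units. The rest of Section IV uses units of time and data in which $\delta=1$ and $R=K$. Define

$$
\mu_d(r)=\frac{1}{1+d/r}=\frac{r}{r+d},
$$

the number of circuits of size $d$ that a port completes per unit time on a core of rate $r$. We write $|I|$ for the length of an interval and $x^+=\max\{x,0\}$.

## IV. Multi-Core Rate Allocation

### A. Design Framework

#### 1) Rate Vectors

The *homogeneous network* $\mathbf r^{\rm hom}$ has $K$ cores of rate $R/K$. For $K\ge4$, put

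$$
F=\lfloor K/4\rfloor,\qquad \alpha=\frac{R}{K+8F},\qquad c_K=\frac{K+8F}{9F}.
$$

The *two-rate network* $\mathbf r^*\in\mathcal S$ has $F$ fast cores of rate $9\alpha$ and $K-F$ slow cores of rate $\alpha$. Note that $\alpha\ge R/(3K)$ and $4/3\le c_K\le4/3+1/(3F)$. When $4\mid K$, we have $\alpha=R/(3K)$ and $c_K=4/3$.

#### 2) Inter-Core Shares

To reproduce a reference schedule on $\mathbf r$, we credit each active reference circuit $g$ with a share $z_{g,k}\ge0$ of the time of core $k$. The shares are **$c$-feasible** if

$$
\sum_k z_{g,k}\,\mu_{d(g)}(r_k)\ge\mu_{d(g)}(s(g))\qquad\text{for every circuit }g, \tag{2}
$$

$$
\sum_{g\text{ active at port }p\text{ at time }t}z_{g,k}\le c\qquad\text{for all }k,p,t. \tag{3}
$$

Condition (2) says that the shares keep pace with the reference circuit. Condition (3) says that no core is oversubscribed by more than a factor $c$.

### B. Emulation Algorithm

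Algorithm 1 converts shares into a circuit schedule. It relies on two classical results.

- *Assignment rounding* [11], [12]. Suppose jobs are fractionally assigned to unrelated machines, and every job–machine pair with a positive fraction has processing time at most $P$. Then some integral assignment uses only pairs with a positive fraction and increases each machine load by at most $P$.
- *Kőnig's theorem* [16]. The edges of a bipartite multigraph can be partitioned into as many matchings as its maximum degree.

---

**Algorithm 1: Emulation of a Reference Schedule**

**Input:** an elastic schedule; a network $\mathbf r$; $c$-feasible shares with $c\ge1$; an accuracy $\eta\in(0,1]$.

**Output:** a schedule on $\mathbf r$ without flow splitting.

1. Set $P=1+d_{\max}/r_{\min}$, $h=P/\eta$, $L=NP/\eta^2$, and $\gamma=(1+\eta)(c+2\eta)$. Define the epochs $E_n=[(n-1)L,nL)$ for $n\ge1$.
2. For every circuit $g$, flow $f$, epoch $n$, and core $k$, set
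$$
x_{g,k}=\frac{z_{g,k}\,\mu_{d(g)}(r_k)}{\sum_{k'}z_{g,k'}\,\mu_{d(g)}(r_{k'})},\qquad
y_{f,n,k}=\sum_{g\text{ of }f}\frac{d(g)}{d_f}\,\frac{|I(g)\cap E_n|}{|I(g)|}\,x_{g,k}.
$$
3. For each ingress–egress pair separately, apply assignment rounding to $y$. The jobs are the flows of that pair, the machines are the pairs $(n,k)$, and the processing times are $1+d_f/r_k$.
4. For each ingress–egress pair and each $(n,k)$, put the assigned flows into bundles one at a time. Close a bundle once its processing time reaches $h$, and keep any remainder as a last bundle.
5. For each $(n,k)$, partition the bundles into matchings by Kőnig's theorem. Starting at time $\gamma nL$, give the matchings consecutive slots of length $h+P$ on core $k$. Within a slot, run the flows of each bundle consecutively.

---

### C. Analysis of Performance Guarantees

Lemma 1 reduces upper bounds on asymptotic regret to finding shares. Lemma 2 reduces lower bounds to comparing weighted throughputs. Theorems 1–3 apply these lemmas, and Theorem 4 treats regret without an additive term.

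#### 1) Completion Time Bound for Emulation

**Lemma 1 (Emulation Bound).** *If the reference schedule has completion times $T_m$, then Algorithm 1 produces a feasible schedule with completion times*

$$
T'_m\le(1+\eta)(c+2\eta)\left(T_m+\frac{2NP}{\eta^2}\right).
$$

*Hence, for $c\ge1$, if every schedule on every $\mathbf s\in\mathcal S$ has $c$-feasible shares, then $\operatorname{reg}_\infty(\mathbf r)\le c$.*

*Proof.* We have $\sum_kx_{g,k}=1$, and the circuit sizes of $f$ sum to $d_f$. Hence $\sum_{n,k}y_{f,n,k}=1$, so $y$ is a fractional assignment.

Since $|I(g)|=1/\mu_{d(g)}(s(g))$, condition (2) gives

$$
x_{g,k}\left(1+\frac{d(g)}{r_k}\right)\le z_{g,k}|I(g)|.
$$

Moreover, $\frac{d(g)}{d_f}(1+d_f/r_k)\le1+d(g)/r_k$. Therefore

$$
y_{f,n,k}\left(1+\frac{d_f}{r_k}\right)\le\sum_{g\text{ of }f}z_{g,k}\,|I(g)\cap E_n|. \tag{4}
$$

Fix $(n,k)$, and let $\Lambda_{ij}$ be the sum of the left side of (4) over the flows from ingress $i$ to egress $j$. Integrating (3) over $E_n$ shows that every row sum and every column sum of $\Lambda$ is at most $cL$.

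After rounding, pair $(i,j)$ has load at most $\Lambda_{ij}+P$. All but one of its bundles have length at least $h$, so it has at most

$$
\frac{\Lambda_{ij}+P}{h}+1\le\frac{\Lambda_{ij}}h+2
$$

bundles. Each port therefore meets at most $cL/h+2N=(c+2\eta)L/h$ bundles, which also bounds the number of matchings. Every bundle fits in a slot of length $h+P=(1+\eta)h$. Thus the work assigned to $(n,k)$ fits in the window $[\gamma nL,\gamma(n+1)L)$, and different epochs do not conflict.

Suppose a flow of $C_m$ is assigned to epoch $n$. Rounding uses only positive entries of $y$, so a reference circuit of this flow meets $E_n$. It follows that $a_m<nL\le\gamma nL$, so the release time is respected. It also follows that $(n-1)L<T_m$, so the flow finishes by $\gamma(n+1)L\le\gamma(T_m+2L)$.

Multiplying by the weights and summing gives (1) with factor $\gamma$. Finally, $\gamma\to c$ as $\eta\to0$. ∎

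*Remark.* If a flow may use several circuits on one core, the dependence on $d_{\max}$ disappears. Cut $f$ into $\lceil\eta d_f/r_{\max}\rceil$ equal pieces, each inheriting the fractions $y_{f,n,k}$. Their total processing time on core $k$ is at most $(1+\eta)(1+d_f/r_k)$. The proof then applies with $(1+\eta)c$ in place of $c$ and with $P=1+r_{\max}/(\eta r_{\min})$.

#### 2) Throughput Bounds for Test Workloads

**Lemma 2 (Weighted Throughput Bound).** *Let $\mathbf s\in\mathcal S$, and choose a size $d_\ell>0$ and a weight $\pi_\ell>0$ for each of its cores $\ell$. For any network $\mathbf r$, put*

$$
\Gamma_{\mathbf s}=\sum_\ell\pi_\ell\,\mu_{d_\ell}(s_\ell),\qquad
\Gamma_{\mathbf r}=\sum_k\max_\ell\pi_\ell\,\mu_{d_\ell}(r_k).
$$

*Then $\operatorname{reg}_\infty(\mathbf r)\ge\Gamma_{\mathbf s}/\Gamma_{\mathbf r}$.*

*Proof.* Take a large $t$. For each $\ell$, create $\lfloor t\mu_{d_\ell}(s_\ell)\rfloor$ coflows of type $\ell$. Each has weight $\pi_\ell$, release time zero, and one flow of size $d_\ell$ from ingress 1 to egress 1. The total weight is $W=\Gamma_{\mathbf s}t-O(1)$. Running the coflows of type $\ell$ consecutively on reference core $\ell$ costs $\Gamma_{\mathbf s}t^2/2+O(t)$.

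Now consider any schedule on $\mathbf r$. A circuit on core $k$ carrying a fraction $x$ of a flow of type $\ell$ lasts

$$
1+\frac{xd_\ell}{r_k}\ge\frac{x}{\mu_{d_\ell}(r_k)}.
$$

Credit this circuit with weight $x\pi_\ell$. Circuits on core $k$ cannot overlap, so that core earns at most $\max_\ell\pi_\ell\mu_{d_\ell}(r_k)$ per unit time. The weight completed by time $u$ is therefore at most $\Gamma_{\mathbf r}u$. The cost is the integral of the unfinished weight, so it is at least

$$
\int_0^\infty(W-\Gamma_{\mathbf r}u)^+\,du=\frac{W^2}{2\Gamma_{\mathbf r}}.
$$

The flow sizes do not depend on $t$, so the additive term in (1) is $O(t)$. Dividing (1) by $t^2$ and letting $t\to\infty$ gives $c\ge\Gamma_{\mathbf s}/\Gamma_{\mathbf r}$. ∎

**Corollary 1.** *Let $\mathbf r$ be any network and $c=\operatorname{reg}_\infty(\mathbf r)$. For all $\sigma\in(0,1]$ and $d,\pi>0$,*

$$
c\sum_k\frac{r_k}{1+r_k}\ge\frac K2, \tag{5}
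$$

$$
c\sum_k\max\{r_k,\pi\mu_d(r_k)\}\ge K+(K-1)\bigl(\pi\mu_d(\sigma)-\sigma\bigr), \tag{6}
$$

$$
c\sum_k\max\{r_k,\pi\}\ge K+(K-1)\pi. \tag{7}
$$

*Proof.* For (5), take all reference rates, sizes, and weights equal to one.

For (6), give $K-1$ reference cores rate $\sigma$, size $d$, and weight $\pi$. Give the last core rate $K-(K-1)\sigma$, with size and weight both equal to $Z$. Let $Z\to\infty$, noting that $Z\mu_Z(r)\to r$.

For (7), put $d=\sigma^2$ in (6) and let $\sigma\to0$. ∎

Inequality (5) comes from medium flows alone. Inequality (7) comes from a mixture of very small and very large flows.

#### 3) Derivation of Asymptotic Regret (Fixed Budget)

**Theorem 1.** *Let $K\ge4$ and $\eta\in(0,1]$. For every elastic schedule with completion times $T_m$, the two-rate network has a schedule without flow splitting in which every coflow satisfies*

$$
T'_m\le(1+\eta)(c_K+2\eta)\left[T_m+\frac{2N}{\eta^2}\left(\delta+\frac{3Kd_{\max}}R\right)\right].
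$$

*In particular, $\operatorname{reg}_\infty(\mathbf r^*)\le c_K$. If $4\mid K$, then $\operatorname{reg}_\infty(\mathbf r^*)=4/3$.*

*Proof.* A reference circuit consumes one of $K$ circuit positions and a portion of the bandwidth. We replace the position by one slow core and the bandwidth by the same amount of fast bandwidth:

$$
z_{g,k}=\begin{cases}\dfrac1{K-F},&k\text{ slow},\\[2mm]\dfrac{s(g)}{9\alpha F},&k\text{ fast}.\end{cases}
$$

Write $s=s(g)$ and $d=d(g)$. The left side of (2) minus its right side is

$$
\frac{\alpha}{\alpha+d}+\frac{s}{9\alpha+d}-\frac{s}{s+d}
=\frac{\alpha(s-d)^2+d(s-3\alpha)^2}{(\alpha+d)(9\alpha+d)(s+d)}. \tag{8}
$$

Indeed, over the common denominator both numerators expand to

$$
\alpha s^2+\alpha d^2+ds^2+9\alpha^2d-8\alpha sd.
$$

The right side of (8) is nonnegative, so (2) holds.

At any port and time, at most $K$ reference circuits are active, and their rates sum to at most $K$. Their shares of a slow core sum to at most $K/(K-F)\le4/3\le c_K$. Their shares of a fast core sum to at most $K/(9\alpha F)=c_K$. Thus (3) holds with $c=c_K$, and Lemma 1 applies with $r_{\min}=\alpha\ge1/3$.

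If $4\mid K$, then $\sum_kr^*_k/(1+r^*_k)=3K/8$. Inequality (5) then gives the matching bound $\operatorname{reg}_\infty(\mathbf r^*)\ge4/3$. ∎

The shares depend only on the circuit's own rate. This is why one choice works at both endpoints of every circuit, regardless of the other traffic there.

**Theorem 2.** *Every $\mathbf r\in\mathcal S$ satisfies $\operatorname{reg}_\infty(\mathbf r)\ge\frac43-\frac4{9K}$. If $4\mid K$, sort $\mathbf r$ and $\mathbf r^*$ in nonincreasing order and put $D=\frac1R\sum_k|r_k-r_k^*|$. Then*

$$
\operatorname{reg}_\infty(\mathbf r)\ge\left(\frac43-\frac4{9K}\right)\left(1+\frac{D^2}{144}\right).
$$

*Proof.* Let $c=\operatorname{reg}_\infty(\mathbf r)$ and $\psi(r)=\max\{r,1\}+2r/(1+r)$. Adding twice (5) to (7) with $\pi=1$ gives

$$
c\sum_k\psi(r_k)\ge3K-1. \tag{9}
$$

Direct expansion shows that $\psi(r)=\frac98(1+r)-\Delta(r)$, where

$$
\Delta(r)=\frac{(3r-1)^2}{8(1+r)}\quad(r<1),\qquad
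\Delta(r)=\frac{(r-3)^2}{8(1+r)}\quad(r\ge1).
$$

Since $\sum_k(1+r_k)=2K$,

$$
\sum_k\psi(r_k)=\frac{9K}4-\sum_k\Delta(r_k). \tag{10}
$$

The first claim follows from (9), (10), and $\Delta\ge0$.

For the second claim, let $\hat r_k=3$ if $r_k\ge1$, and $\hat r_k=1/3$ otherwise. Then $(r_k-\hat r_k)^2\le8(1+r_k)\Delta(r_k)$. The Cauchy–Schwarz inequality gives

$$
\|\mathbf r-\hat{\mathbf r}\|_1^2\le16K\sum_k\Delta(r_k).
$$

Both $\hat{\mathbf r}$ and $\mathbf r^*$ are sorted vectors with entries in $\{3,1/3\}$, so one dominates the other coordinatewise. Hence

$$
\|\hat{\mathbf r}-\mathbf r^*\|_1=\Bigl|\sum_k\hat r_k-K\Bigr|\le\|\hat{\mathbf r}-\mathbf r\|_1.
$$

By the triangle inequality, $DK\le2\|\mathbf r-\hat{\mathbf r}\|_1$, so $\sum_k\Delta(r_k)\ge D^2K/64$. The sum in (10) is thus at most $\frac{9K}4(1-D^2/144)$. Substituting into (9) and using $1/(1-x)\ge1+x$ proves the claim. ∎

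**Corollary 2.** *As $K\to\infty$,*

$$
\inf_{\mathbf r\in\mathcal S}\operatorname{reg}_\infty(\mathbf r)=\frac43+O(1/K).
$$

*Along multiples of four, a sequence of designs has asymptotic regret tending to $4/3$ only if $D\to0$. In contrast, $\operatorname{reg}_\infty(\mathbf r^{\rm hom})=2-1/K$ for every $K\ge2$.*

*Proof.* The first two statements follow from Theorems 1 and 2. Inequality (7) with $\pi=1$ gives $\operatorname{reg}_\infty(\mathbf r^{\rm hom})\ge2-1/K$.

For the reverse bound, take a schedule on $\mathbf s\in\mathcal S$ and set $z_{g,k}=\max\{1,s(g)\}/K$. Condition (2) holds because $\max\{1,s\}/(1+d)\ge s/(s+d)$. Each reference core has at most one active circuit at a port, and some reference rate is at least one. The sum in (3) is therefore at most

$$
\frac1K\sum_\ell\max\{1,s_\ell\}=2-\frac1K\sum_\ell\min\{1,s_\ell\}\le2-\frac1K.
$$

Lemma 1 now applies. ∎

#### 4) Derivation of Core Counts (Augmented Budget)

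We next allow slightly more bandwidth, and ask how many cores a fixed network needs to match every network in $\mathcal S$.

**Theorem 3.** *For $0<\varepsilon\le1$, let $\kappa(K,\varepsilon)$ be the fewest cores in a network with aggregate rate at most $(1+\varepsilon)R$ and asymptotic regret at most one. Then*

$$
\frac{K-1}2\ln\frac1\varepsilon-2K\ \le\ \kappa(K,\varepsilon)\ \le\ K+\left\lceil\frac{K+1}2\ln\left(1+\frac1\varepsilon\right)\right\rceil.
$$

*Any such network with equal rates has at least $(K-1)(1+1/\varepsilon)$ cores.*

*Proof.* **Construction.** Put

$$
q=1+\frac2K,\qquad J=\left\lceil\frac{\ln(1+1/\varepsilon)}{\ln q}\right\rceil,\qquad
\beta_j=\min\{\varepsilon q^j,1+\varepsilon\}\quad(0\le j\le J).
$$

Use $K$ *base cores* of rate $\varepsilon$, together with $J$ *ladder cores* of rates

$$
r_j=K(\beta_j-\beta_{j-1})\le2\beta_{j-1}\qquad(1\le j\le J).
$$

The aggregate rate is $(1+\varepsilon)K$. Since $\ln q\ge2/(K+1)$, the number of cores obeys the stated upper bound.

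**Shares.** Fix a schedule on $\mathbf s\in\mathcal S$. Let $\nu(u)$ be the number of reference cores with $s_\ell>u$, so that $\nu\le K$ and $\int_0^\infty\nu=K$. For $u\ge\varepsilon$, define

$$
Y(u)=\varepsilon+\frac1K\int_\varepsilon^u\nu(v)\,dv.
$$

This function is nondecreasing and satisfies $Y(u)\le u$ and $Y(u)<1+\varepsilon$. The intervals

$$
U_j=\{u\ge\varepsilon:\beta_{j-1}\le Y(u)<\beta_j\}
$$

therefore partition $[\varepsilon,\infty)$. They satisfy

$$
\int_{U_j}\nu\le r_j,\qquad\text{and}\qquad r_j\le2Y(u)\le2u\quad\text{for }u\in U_j. \tag{11}
$$

Give each circuit of reference core $\ell$ share $1$ of base core $\ell$, and share $|U_j\cap[0,s_\ell)|/r_j$ of ladder core $j$. At any port and time, each base core is claimed at most once. The shares of ladder core $j$ sum to at most $\int_{U_j}\nu/r_j\le1$. Thus (3) holds with $c=1$.

To check (2), write $s=s_\ell$ and let $d$ be the circuit size. If $s\le\varepsilon$, the base core suffices. Otherwise, let $\varphi(u)=\varepsilon$ on $[0,\varepsilon)$ and $\varphi(u)=2u$ on $[\varepsilon,s]$. The mean of $\varphi$ on $[0,s]$ is exactly $s$. By (11) and Jensen's inequality, the left side of (2) is at least

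$$
\frac{\varepsilon}{\varepsilon+d}+\int_\varepsilon^s\frac{du}{2u+d}
=\int_0^s\frac{du}{\varphi(u)+d}\ge\frac{s}{s+d}.
$$

Lemma 1 now shows that the asymptotic regret is at most one.

**Lower bound.** Suppose $\mathbf r$ has $K'$ cores, $\sum_kr_k\le(1+\varepsilon)K$, and $\operatorname{reg}_\infty(\mathbf r)\le1$. Apply (6) with $\pi=d+2\sigma$. For this choice,

$$
\pi\mu_d(r)-r=\frac{r(2\sigma-r)}{r+d}.
$$

Subtracting $\sum_kr_k$ from both sides of (6) yields

$$
\sum_k\frac{r_k(2\sigma-r_k)^+}{r_k+d}\ge\frac{(K-1)\sigma^2}{\sigma+d}-\varepsilon K.
$$

Multiply by $d$, and use $d/(r_k+d)\le1$ and $d/(\sigma+d)\ge1-\sigma/d$. This gives

$$
\sum_kr_k(2\sigma-r_k)^+\ge(K-1)\sigma^2-\frac{K\sigma^3}d-\varepsilon Kd.
$$

Choosing $d=\sigma^{3/2}/\sqrt\varepsilon$, we obtain, for every $\sigma\in(0,1]$,

$$
\sum_kr_k(2\sigma-r_k)^+\ge(K-1)\sigma^2-2K\sqrt\varepsilon\,\sigma^{3/2}. \tag{12}
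$$

Divide (12) by $\sigma^3$ and integrate over $[\varepsilon,1]$. A core of any rate $r$ contributes at most

$$
\int_{r/2}^\infty\frac{r(2\sigma-r)}{\sigma^3}\,d\sigma=2
$$

to the left side. Hence $2K'\ge(K-1)\ln(1/\varepsilon)-4K$.

**Equal rates.** Suppose all $K'$ cores have rate $R'/K'$, where $R'\le(1+\varepsilon)K$. Inequality (7) with $\pi=R'/K'$ gives $R'\ge K+(K-1)R'/K'$. Therefore $R'>K$ and

$$
K'\ge\frac{(K-1)R'}{R'-K}\ge(K-1)\left(1+\frac1\varepsilon\right).\qquad∎
$$

#### 5) Derivation of Regret without an Additive Term

The additive term in Theorem 1 cannot be dropped. When a reference schedule lasts little more than one reconfiguration delay, a second circuit on the same port and core nearly doubles its length.

**Theorem 4.** *For arbitrary weights and release times, with at most one subflow of each flow per core,*

$$
\operatorname{reg}_1(\mathbf r^{\rm hom})\le2,\qquad\operatorname{reg}(\mathbf r^{\rm hom})\le1+e.
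$$

*If $N\ge K$, then every $\mathbf r\in\mathcal S$ satisfies*

$$
\operatorname{reg}(\mathbf r)\ge\operatorname{reg}_1(\mathbf r)\ge\frac{2H_K}{H_K+1},\qquad H_K=\sum_{j=1}^K\frac1j.
$$

*Proof.* **Allocation.** Fix a schedule on $\mathbf s\in\mathcal S$. The alias method [14] gives a nonnegative $K\times K$ matrix $(\lambda_{\ell k})$ with row sums $s_\ell$, column sums $1$, and at most two positive entries per column.

To construct it, fill one column with all of a smallest remaining row sum, which is at most one. Complete the column from a largest other row sum, which is at least one. Delete the exhausted row and repeat. The remaining row sums always average one, so the last row fills the last column.

Call the at most two rows supporting column $k$ its first and second *parents*. Let $t_{f\ell}$ be the transmission time of flow $f$ on reference core $\ell$, excluding reconfiguration, and zero if that core is unused. Allocate $\sum_\ell\lambda_{\ell k}t_{f\ell}$ units of $f$ to homogeneous core $k$. These amounts sum to $\sum_\ell s_\ell t_{f\ell}=d_f$.

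Each positive amount is at most the largest $t_{f\ell}$ over the parents of $k$. The subflow therefore fits, including reconfiguration, within the reference interval of $f$ on a parent attaining this maximum. Give the subflow type 1 or type 2 according to that parent, and assign it the start time of that interval.

On each core, all subflows of one type inherit their intervals from a single reference core. Thus each type on its own forms a feasible partial schedule, in which the subflows of $C_m$ lie within $[a_m,T_m]$.

**One coflow.** Leave type 1 in place and delay type 2 by the reference CCT. This proves $\operatorname{reg}_1(\mathbf r^{\rm hom})\le2$.

**Many coflows.** Draw $\xi$ uniformly from $[0,1)$ and put $b_j=e^{j+\xi}$ for $j\in\mathbb Z$. Window $j$ is the interval

$$
\left[\frac{b_j}{e-1},\frac{b_{j+1}}{e-1}\right),
$$

which has length $b_j$. Let $j(m)$ be the least $j$ with $b_j\ge T_m$. Of the windows $j(m)$ and $j(m)+1$, use the odd one for the type-1 subflows of $C_m$ and the even one for its type-2 subflows. Delay each subflow by the start time of its window.

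Every subflow then lies inside its window. The subflows in one window have the same type and the same delay, so the schedule is feasible. It satisfies

$$
T'_m\le\frac{e\,b_{j(m)}}{e-1}+T_m.
$$

Since $\ln(b_{j(m)}/T_m)$ is uniform on $[0,1)$, we have $\mathbb E[b_{j(m)}]=(e-1)T_m$. Hence $\mathbb E[T'_m]\le(1+e)T_m$, and some value of $\xi$ achieves this factor for the weighted sum.

**Lower bound.** Sort $\mathbf r$ in nonincreasing order. The numbers $K/(jH_K)$, $1\le j\le K$, sum to $K$. Therefore $r_j\le K/(jH_K)$ for some $j$.

Take one coflow, released at time zero, with $K$ flows from ingress 1 to distinct egress ports. Let $j$ of the flows have size $K/(jH_K)$, and let the others have size $\sigma^2$, where $0<\sigma<1$.

A schedule on $\mathbf r$ that finishes before time $2$ has at most one circuit on each core. Each flow must then be unsplit and have its own core. One of the first $j$ flows uses a core of rate at most $r_j$ and takes time at least $2$, a contradiction. The optimal CCT on $\mathbf r$ is thus at least $2$.

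Now take a reference network with $K-j$ cores of rate $\sigma$ and $j$ cores sharing the remaining bandwidth equally. Put one flow on each core, with the flows of size $\sigma^2$ on the cores of rate $\sigma$. As $\sigma\to0$, the CCT tends to $1+1/H_K$, which gives the claimed ratio. ∎

**Corollary 3.** *For $K\ge4$, the two-rate network satisfies $\operatorname{reg}(\mathbf r^*)\le3(1+e)$.*

*Proof.* Every rate of $\mathbf r^*$ is at least $1/3$. Multiplying all start times of a homogeneous schedule by three therefore gives a feasible schedule on $\mathbf r^*$, and at most triples each CCT. Apply Theorem 4. ∎

Table II collects the fixed-budget guarantees.

**Table II. Regret guarantees for networks in $\mathcal S$**

| Measure | Lower bound for all designs | Equal rates | Two rates ($4\mid K$) |
|---|---|---|---|
| Asymptotic regret | $\frac43-\frac4{9K}$ | exactly $2-\frac1K$ | exactly $\frac43$ |
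| Regret, one coflow | $\frac{2H_K}{H_K+1}$ if $N\ge K$ | at most $2$ | at most $3(1+e)$ |
| Regret, all workloads | $\frac{2H_K}{H_K+1}$ if $N\ge K$ | at most $1+e$ | at most $3(1+e)$ |

## V. Numerical Illustration

Table III evaluates the bounds for $K=4$ and $R=60$ Gbps. Its first two rate vectors are those simulated in [1]. The entries are computed from Section IV and are not trace-driven measurements.

**Table III. Lower bounds from the test workloads, and asymptotic regret**

| Rates (Gbps) | Medium flows, (5) | Small and large flows, (7) | $\operatorname{reg}_\infty$ |
|---|---|---|---|
| $[15,15,15,15]$ | $1$ | $7/4$ at $\pi=1$ | $7/4$ |
| $[6,12,18,24]$ | $\approx1.058$ | $19/13$ at $\pi=6/5$ | at least $19/13\approx1.46$ |
| $[5,5,5,45]$ | $4/3$ | $5/4$ at $\pi=1/3$ | $4/3$ |

Already with four cores, the two-rate design has smaller asymptotic regret than either simulated vector. By Theorem 2, no four-core division achieves less than $11/9$.

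## VI. Conclusions

This paper determined how to divide a fixed bandwidth among many not-all-stop OCS cores when the workload is unknown. Under sustained load, the optimal regret tends to $4/3$. The essentially unique optimal design for large $K$ makes one quarter of the cores nine times faster than the rest. A fraction $\varepsilon$ of additional bandwidth removes the asymptotic loss, at the price of a number of cores logarithmic in $1/\varepsilon$. For a single splittable coflow with no additive allowance and $N\ge K$, equal rates are instead optimal in the limit, with regret $2$.

Two gaps remain. The optimal asymptotic regret for each fixed $K$ is determined only to within $O(1/K)$. Without an additive term, the optimal regret for many weighted coflows lies between $2-o(1)$ and $1+e$ when $N\ge K$.
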